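# Deciding Strong Equivalence of Layered Logic Programs with Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a logic program stores a count in a variable, or compares a count with a variable, the known methods for verifying strong equivalence rely on induction or on inference rules with infinitely many premises. We define a syntactic class of *layered* programs. It allows such aggregates together with recursion, negation and choice, but restricts the use of arithmetic and the way aggregates depend on their variables. If the union of two programs is layered, then only counts up to a computable bound need to be considered, and, under a mild assumption on the order of terms, strong equivalence is decidable. Each of four small relaxations of the definition makes the problem undecidable.

## 1 Introduction

Two answer set programs are strongly equivalent if either can replace the other inside any larger program without affecting its stable models (Lifschitz et al. 2001). For programs with variables but without function symbols, arithmetic and aggregates, this relation is decidable, by reduction to the Bernays–Schönfinkel class (Lin 2002; Eiter et al. 2005).

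That reduction breaks down when a count can be assigned to a variable. Consider the program

$$p(a),\qquad q(Y)\leftarrow \mathit{count}\{X: p(X)\land X\neq a\}=Y \tag{1}$$

and the program

$$p(a),\qquad q(Y-1)\leftarrow \mathit{count}\{X: p(X)\}=Y. \tag{2}$$

Fandinno and Lifschitz (2025) verify their strong equivalence in two ways. One proof, in the deductive system $HT_\#$, needs three auxiliary lemmas, each established by induction. The other uses the $\omega$-rule, with one premise for every integer. Neither method is an algorithm: the first requires inventing induction hypotheses, and the second produces an infinite derivation.

We show that for a broad class of programs, including (1) and (2), strong equivalence can be decided. Programs in this class may store counts, pass them through recursion and negation, and in many cases compare them. For instance, the algorithm recognizes that in the presence of the rules

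$$\begin{array}{l}
\mathit{voter}(X)\leftarrow \mathit{vote}(X,C),\\
\leftarrow \mathit{vote}(X,C)\land \mathit{vote}(X,D)\land C\neq D,\\
\mathit{beats}(C,D)\leftarrow \mathit{cand}(C)\land \mathit{cand}(D)\land \mathit{count}\{X:\mathit{vote}(X,C)\}=Y\\
\qquad\qquad\qquad\land\ \mathit{count}\{X:\mathit{vote}(X,D)\}\le Y-1,
\end{array}\tag{3}$$

the majority rule

$$\begin{array}{l}
\mathit{beats}(C,D)\leftarrow \mathit{cand}(C)\land \mathit{cand}(D)\land C\ne D\land \mathit{count}\{X:\mathit{vote}(X,C)\}=Y\\
\qquad\qquad\qquad\land\ \mathit{count}\{X:\mathit{voter}(X)\}\le 2\times Y-1
\end{array}\tag{4}$$

is redundant in every context.

After a review of the language in Section 2, we define layered programs in Section 3. Section 4 states the main theorem: strong equivalence of two programs with a layered union is decidable, provided that the order on terms satisfies a condition met by the usual lexicographic order. The theorem does not follow from a finite model property, because some layered programs can be told apart only by infinite interpretations.

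In Section 5 we return to deduction. To verify a rule in the layered case, it is enough to consider numerical instances up to a computable bound. Under two more syntactic restrictions, these instances can be proved without induction and without the $\omega$-rule, from the axioms for counting due to Lifschitz (2022).

Section 6 shows that four of the restrictions in our definition cannot be relaxed. In particular, strong equivalence is undecidable for programs that contain no arithmetic and just one expression of the form $\mathit{count}\{\cdots\}=Y$ each. Section 7 discusses earlier decidability results and the techniques that we borrow. All proofs are in the appendix.

## 2 Background

This section reviews the language mini-GRINGO with counting, its semantics, and the associated deductive systems (Lifschitz 2022; Fandinno and Lifschitz 2025).

### 2.1 Programs

*Precomputed terms* form a countable totally ordered set. It includes infinitely many symbolic constants, and also the numerals, which we identify with integers. The numerals are contiguous in this order and are ordered as usual.

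The terms that we need are built from precomputed terms and variables using $+$, $-$, $\times$, integer division $/$ and remainder $\backslash$. Such a term without variables has at most one value. It has none if an operation is applied to a non-numeral or a divisor is zero.

A *literal* is an atom preceded by zero, one or two occurrences of *not*. A *comparison* connects two terms by one of $=,\neq,<,>,\le,\ge$. An *aggregate element* is an expression $\mathbf X:\mathbf L$, where $\mathbf L$ is a conjunction of literals and comparisons and $\mathbf X$ is a tuple of distinct variables occurring in $\mathbf L$. *Aggregate atoms* are lower bounds $\mathit{count}\{E\}\ge t$ and upper bounds $\mathit{count}\{E\}\le t$. Their conjunction is written $\mathit{count}\{E\}=t$.

The body of a *rule* is a conjunction of literals, comparisons and aggregate atoms. Its head is an atom, an atom in braces, or empty. A variable is *local* if it occurs only within aggregate elements, and *global* otherwise. Local variables of different elements are treated as distinct.

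In an element $\mathbf X:\mathbf L$, the variables $\mathbf X$ must be local, and we call them *counted*. The other local variables of the element are *projected*. An *instance* $R\theta$ of a rule $R$ is obtained by substituting precomputed terms for its global variables. A *program* is a finite set of rules.

### 2.2 HT-interpretations and strong equivalence

An *HT-interpretation* is a pair $M=\langle H,T\rangle$ of sets of atoms with precomputed arguments such that $H\subseteq T$. We write $M^t$ for $\langle T,T\rangle$. After terms are evaluated, the parts of an instance *hold in* $M$ under the following conditions.

- An atom $A$ holds if $A\in H$. The literal *not* $A$ holds if $A\notin T$, and *not not* $A$ holds if $A\in T$. A comparison holds if it is true.
- Let $\mathbf v$ be the values of the global variables of an element $E=(\mathbf X:\mathbf L)$. The *extension* $\mathrm{ext}_M(E,\mathbf v)$ is the set of values $\mathbf x$ of $\mathbf X$ such that $\mathbf L$ holds in $M$ for some values $\mathbf w$ of the projected variables. We call $\mathbf w$ a *witness* for $\mathbf x$ in $M$.
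- For a numeral $n$, the atom $\mathit{count}\{E\}\ge n$ holds if $|\mathrm{ext}_M(E,\mathbf v)|\ge n$, and $\mathit{count}\{E\}\le n$ holds if $|\mathrm{ext}_{M^t}(E,\mathbf v)|\le n$.
- For a non-numeral $r$, the atom $\mathit{count}\{E\}\ge r$ holds if $r$ precedes the numerals, and $\mathit{count}\{E\}\le r$ holds if $r$ follows them.
- A head $\{A\}$ holds if $A\in H$ or $A\notin T$. The empty head never holds.

If an argument, a side of a comparison or a bound has no value, then that member of the body does not hold. A head with such an argument holds vacuously.

Thus $\mathit{count}\{E\}=n$ holds in $M$ iff the extensions in $M$ and $M^t$ coincide and have $n$ members.

We say that $M$ *violates* an instance if its body holds in $M$ and its head does not. It *satisfies* the instance if neither $M$ nor $M^t$ violates it. It satisfies a rule or a program if it satisfies all its instances. A program $\Pi$ *entails* a rule, or an instance, if every HT-interpretation satisfying $\Pi$ satisfies it.

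These clauses spell out here-and-there satisfaction for the infinitary formulas that define the semantics of the language. Hence two programs are strongly equivalent iff each entails all rules of the other (Harrison et al. 2017, Theorem 3).

Call two programs *finitely strongly equivalent* if they have the same finite stable models in every context. This holds iff they are satisfied by the same pairs $\langle H,T\rangle$ with $T$ finite. Indeed, the stability of $T$ depends only on pairs with second member $T$. Conversely, if the programs disagree on $\langle H,T\rangle$, then the context constructed by Lifschitz et al. (2001) makes $T$ stable for exactly one of them.

### 2.3 Deductive systems

The translation $\tau^*$ turns rules into first-order sentences, with predicates *Atleast* and *Atmost* representing aggregate atoms. By $HT_0$ we denote first-order intuitionistic logic extended by

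- the schemas $F\lor(F\to G)\lor\neg G$ and $\exists X(F\to\forall X\,F)$;
- the set *Std* of true sentences about arithmetic and the order of precomputed terms;
- the axioms *Defs*, which define *Atleast* and *Atmost* by ordinary quantifiers, separately for each precomputed bound.

The system $HT_\#$ extends $HT_0$ by induction and by a recursive definition of counting. The system $HT^\omega_\#$ is $HT_0$ with $\omega$-rules. We use two facts about $HT_0$.

1. If $\tau^*\Pi\to\tau^*R$ is provable in it, then $\Pi$ entails $R$ (Fandinno and Lifschitz 2025, Theorem 4).
2. If this formula is not provable, then some first-order HT-interpretation, possibly nonstandard, satisfies *Std*, *Defs* and $\tau^*\Pi$ but not $\tau^*R$ (Fandinno and Lifschitz 2023, Theorem 2). Since here-and-there satisfaction is expressible in classical first-order logic, this interpretation can be taken countable.

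## 3 Layered programs

### 3.1 Definition

A *layering* of a program consists of a number $h\ge0$ and a choice of a type for every argument position of every predicate and for every variable of every rule. A type is a nonnegative integer, called a *level*, or one of the words *numeric* and *opaque*. Variables and positions that have levels are *object* variables and positions. The others are *value* variables and positions.

Informally, objects are the things being counted. Numeric values may be tested by linear arithmetic. Opaque values may come from more complex counts and may be matched as arguments of atoms, but may not occur in comparisons.

We need some terminology.

- An *assignment* is an expression $\mathit{count}\{E\}=Y$ in a body, where $Y$ is a variable. We call $Y$ a *result variable*.
- A *linear term* is built from numerals and numeric variables by addition, subtraction, multiplication by a numeral, and the operations $/$ and $\backslash$ with a nonzero numeral as divisor.
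- A *polynomial* is built from numerals and result variables using $+$, $-$ and $\times$.
- An *output predicate* is one that occurs in no body of the program. If it is the predicate of the head of a rule, then the object variables in that head are *keys* of the rule.

A program is *layered* if it has a layering with the following properties.

**(L1)** Every argument of an atom is a precomputed term or else,

- in a position of level $i$, a variable of level at most $i$;
- in a numeric position, a numeric variable or a linear term all of whose variables are result variables;
- in an opaque position, an opaque variable or a polynomial.

**(L2)** In a comparison, either each side is a precomputed term or an object variable, or each side is a precomputed term or a linear term. Aggregate elements contain neither value variables nor predicates with value positions.

**(L3)** Every variable other than a result variable is an argument, in a position of its own type, of a body atom preceded by zero or two occurrences of *not*. For a global variable, that atom is outside aggregate elements.

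**(L4)** Every aggregate atom is of one of three kinds.

- (a) *Fixed.* Its bound is a numeral. If it is an upper bound, then the local variables of its element have higher levels than all global variables of the element.
- (b) *Numeric.* Its bound is a linear term other than a numeral. It has exactly one counted variable, of level $h$, and its projected variables have levels above $h$.
- (c) *Opaque.* It is part of an assignment to an opaque variable, which is not used as a bound elsewhere in the rule. Its local variables have levels at least $h$. Either its projected variables have higher levels than all counted variables, or every literal containing a projected variable begins with *not*.

**(L5)** Every global variable in the element of a numeric or opaque aggregate atom is a key or has a level below $h$.

Only the relative order of the levels and $h$ matters, so that a layering can be found by finite search. Subsets of a layered program are layered.

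### 3.2 Examples

A program without arithmetic and aggregates is layered if every variable occurs in a positive body atom. The union of (1) and (2) is layered: take $h=0$, give the argument of $p$ level 0, and make the argument of $q$ numeric.

For (3) and (4), take $h=1$, with candidates at level 0 and voters at level 1. The program remains layered if we add

$$\begin{array}{l}
\mathit{score}(C,Y)\leftarrow \mathit{cand}(C)\land \mathit{count}\{X:\mathit{vote}(X,C)\}=Y,\\
\mathit{loser}(C)\leftarrow \mathit{score}(C,Y)\land \mathit{score}(D,Z)\land Y<Z,\\
\leftarrow \mathit{limit}(C,Y)\land \mathit{count}\{X:\mathit{vote}(X,C)\}\ge Y+1.
\end{array}$$

The constraint $\leftarrow \mathit{voter}(X)\land \mathit{count}\{C:\mathit{vote}(X,C)\}\le0$ is layered on its own. It cannot be combined with these rules, because it puts candidates above voters.

The rules

$$\begin{array}{l}
\mathit{pairs}(C,Y)\leftarrow \mathit{cand}(C)\land \mathit{count}\{X,X':\mathit{vote}(X,C)\land \mathit{vote}(X',C)\}=Y,\\
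\mathit{pairs}(C,Y\times Y)\leftarrow \mathit{cand}(C)\land \mathit{count}\{X:\mathit{vote}(X,C)\}=Y
\end{array}$$

use an opaque position, and they are strongly equivalent to each other. If we add $X\neq X'$ to the first element and replace $Y\times Y$ by $Y\times(Y-1)$, then they are not. When a candidate has a single vote, and that vote is in $T\setminus H$, the first assignment holds and the second does not.

Keys allow us to treat rules such as

$$\mathit{degree}(V,Y)\leftarrow \mathit{node}(V)\land \mathit{count}\{X:\mathit{edge}(V,X)\}=Y$$

even when other rules force $V$ and $X$ to have the same level.

## 4 Deciding strong equivalence

An algorithm needs some information about the order of precomputed terms. We assume the following.

**(O)** The order is computable. Given the endpoints of an open interval, one of which may be missing, we can compute the number of non-numerals in it or recognize that it is infinite. In the latter case, these non-numerals include a subset ordered like the rationals.

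This holds, for instance, when symbolic constants are strings over a finite alphabet with at least two letters, ordered lexicographically and placed after the numerals. Adding a least and a greatest term does not affect it.

**Theorem 1.** *Assume (O). There is an algorithm that, given two programs whose union is layered, decides whether they are strongly equivalent. The same is true for finite strong equivalence.*

The proof is given in Appendix A.3.

The restrictions apply only to the two programs being compared. The contexts in which one replaces the other are arbitrary, and they may use output predicates in any way.

The two relations in the theorem are different. The constraint $\leftarrow \mathit{count}\{X:p(X)\}=Y$ is satisfied exactly when $p$ is infinite in $T$. It is finitely strongly equivalent to the constraint with the empty body, but not strongly equivalent to it. The algorithm deals with such cases by searching through finite descriptions of infinite interpretations.

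## 5 Finitely many premises suffice

The results of this section do not depend on (O).

**Theorem 2.** *Given a layered program $\Pi\cup\{R\}$, one can compute a number $b$ with the following property. If $\Pi$ entails every instance of $R$ in which all numerals substituted for numeric variables and result variables lie between $-b$ and $b$, then $\Pi$ entails $R$.*

The proof is given in Appendix A.2.

Let $\mathbf Y$ be the list of the numeric variables and result variables of $R$. By $R^{\mathbf Y}_{\mathbf n}$ we denote the rule obtained from $R$ by substituting numerals $\mathbf n$ for them.

**Theorem 3.** *Let $\Pi$, $R$ and $b$ be as in Theorem 2. Assume that object variables are compared only by $=$ and $\neq$, and that every numeric variable of $R$ is a result variable or occurs in the scope of an arithmetic operation in the body. Then $\Pi$ entails $R$ iff the finitely many formulas*

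$$\tau^*\Pi\to\tau^*R^{\mathbf Y}_{\mathbf n}\qquad(-b\le n_i\le b\ \text{ for all } i)$$

*are provable in $HT_0$.*

The proof is given in Appendix A.4.

Under these hypotheses, the infinitely many premises of the $\omega$-rule can be replaced by finitely many. Each of them has a finite proof that uses neither induction nor the recursive definition of counting. Programs (1) and (2) satisfy the hypotheses.

## 6 Limits of decidability

**Theorem 4.** *Strong equivalence of programs with a layered union becomes undecidable if the definition is changed in any one of the following ways:*

- *(a) a numeric aggregate atom may have two counted variables of level $h$;*
- *(b) the counted variable of a numeric aggregate atom may have level $h$ or $h+1$;*
- *(c) object variables in a head are accepted as keys even if its predicate occurs in a body;*
- *(d) the last sentence of (L4c) is dropped.*

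*In case (d), this holds even for programs without arithmetic whose only aggregate is a single assignment.*

The proof is given in Appendix A.5.

Case (d) is specific to the logic of here-and-there. The assignment $\mathit{count}\{X:e(X,W)\}=Y$ holds only if every $X$ with a witness in $T$ has a witness in $H$. This hidden alternation of quantifiers causes undecidability even though the count is never tested.

## 7 Comparison with earlier work

Lifschitz (2022), Fandinno and Lifschitz (2025), and Fandinno and Hansen (2025) reduce strong equivalence of programs with variables and aggregates to reasoning in first-order theories. They do not give decision procedures. Theorem 1 extends the decidability result of Lin (2002) and Eiter et al. (2005), in the case of safe non-disjunctive programs, to a class with counting.

Levels are borrowed from stratified many-sorted logic (Abadi et al. 2010). Wies et al. (2009) combine the Bernays–Schönfinkel–Ramsey class with linear constraints on the sizes of unary predicates, and our treatment of numeric aggregates rests on the same phenomenon. Describing infinite models by indiscernibles goes back to Ramsey (1930) and to Ehrenfeucht and Mostowski (1956).

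Opaque aggregates are related to aggregate queries in databases. Cohen et al. (2005) decide equivalence of count queries with negation and comparisons by bounding the size of a counterexample. Bagheri Hariri and Tannen (2015) treat count-distinct queries over dense orders, and Cohen (2026) bounds counterexamples for queries that mix set and bag semantics. In that work, databases are finite and counts appear only in the answer. Here counts are read by other rules, and interpretations have two worlds and may be infinite.

The use of Hilbert's tenth problem in Theorem 4(a, b) follows an idea of Ioannidis and Ramakrishnan (1995).

## 8 Conclusion

For programs with a layered union, strong equivalence depends only on instances with bounded counts, and under (O) it is decidable. The class includes the example that motivated adding induction to deductive systems for counting.

The bound obtained from our proof is very large, and we make no claim of efficiency. Finding the exact complexity, and bounds small enough for use with a theorem prover, are topics for future work. We would also like to know whether the method extends to summation.

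## Appendix A: Proofs

### A.1 A lemma on set functions

Let $U$ be a finite set. A function $\varphi$ from subsets of $U$ to $\{0,1\}$ has *width at most* $k$ if it is monotone and every minimal set on which it equals 1 has at most $k$ members. The width of a product is at most the sum of the widths of its factors.

**Lemma 1.** *Let $k\ge1$, and let $f$ be a constant plus a linear combination of $m$ functions of width at most $k$. If $f(U)\neq0$ and $f$ vanishes on all proper subsets of $U$, then $2^{|U|/k}\le m+1$.*

For $k=1$, this is a known property of sparse polynomials (see Clausen et al. 1991). The proof below uses the familiar branching argument for enumerating hitting sets.

*Proof.* Every function on subsets of $U$ is represented by a unique multilinear polynomial in variables $y_i$ ($i\in U$), where $y_i=1$ if $i$ is absent from the subset and $y_i=0$ otherwise. Integer-valued functions have integer coefficients.

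Let $\varepsilon=2^{1/k}-1$. For a polynomial $g$, let $\|g\|$ be the sum of $|c|\,\varepsilon^j$ over its monomials, where $c$ is the coefficient and $j$ is the degree. This norm is subadditive, and it is multiplicative on polynomials with disjoint variables.

We show by induction on $|U|$ that $\|1-\varphi\|\le1$ whenever $\varphi$ has width at most $k$. This is clear for constant $\varphi$. Otherwise $\varphi$ equals 1 on a set $\{i_1,\dots,i_j\}$ with $1\le j\le k$, so it can vanish only if a member of that set is absent. Splitting according to the first absent member, we get

$$1-\varphi=\sum_{r=1}^{j}(1-y_{i_1})\cdots(1-y_{i_{r-1}})\,y_{i_r}\,(1-\varphi_r).$$

Here $\varphi_r(U')=\varphi(U'\cup\{i_1,\dots,i_{r-1}\})$ for $U'\subseteq U\setminus\{i_1,\dots,i_r\}$. Each $\varphi_r$ has width at most $k$, so that

$$\|1-\varphi\|\le\sum_{r=1}^j(1+\varepsilon)^{r-1}\varepsilon=(1+\varepsilon)^j-1\le1.$$

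By assumption, $f=f(U)\prod_{i\in U}(1-y_i)$. Every nonconstant multilinear monomial occurs in this polynomial. Hence it occurs, with a nonzero integer coefficient, in $1-\varphi$ for one of the $m$ given functions $\varphi$. Summing over these monomials gives $(1+\varepsilon)^{|U|}-1\le m$. $\square$

### A.2 Proof of Theorem 2

We write $R_0$ for the rule in the theorem, and "the program" means $\Pi\cup\{R_0\}$. Let $\ell\ge h$ be an upper bound on all levels. A quantity is *bounded* if it does not exceed a number computable from the program and its layering.

Assume that $\Pi$ does not entail $R_0$. Since $M^t$ satisfies $\Pi$ whenever $M$ does, there is an $M=\langle H,T\rangle$ that satisfies $\Pi$ and violates an instance $R_0\theta_0$. We will construct an $M'$ that satisfies $\Pi$ and violates an instance in which the relevant numerals are bounded. Below, $N$ ranges over $M$ and $M^t$.

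#### A.2.1 Hulls

Let $C_0$ be the set consisting of

- 0 and the precomputed terms of the program;
- the values given by $\theta_0$ to object variables;
- the non-numerals given by $\theta_0$ to numeric variables;
- for each fixed lower bound $\mathit{count}\{E\}\ge n$ in $R_0\theta_0$ with $n>0$, the components of $n$ members of its extension in $M$, and of a witness in $M$ for each.

Choose boundedly many functions on precomputed terms whose values list the components of the following tuples.

- **(W1)** For each fixed upper bound $\mathit{count}\{E\}\le n$ with $n\geq0$, as functions of $\mathbf v$: some $n+1$ members of $\mathrm{ext}_{M^t}(E,\mathbf v)$ with their witnesses in $M^t$, if there are that many.
- **(W2)** For each element $E$ of a numeric or opaque atom and each $N$, as functions of $(\mathbf v,\mathbf x)$: a witness for $\mathbf x$ in $N$, if $\mathbf x\in\mathrm{ext}_N(E,\mathbf v)$.

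Where these descriptions do not apply, the functions take the value 0.

For a set $S$ of precomputed terms, let $D_{-1}(S)=C_0$. For $0\le j\le\ell$, form $D_j(S)$ by adding to $D_{j-1}(S)$ all values of the chosen functions on arguments from $D_{j-1}(S)$, and by adding $S$ if $j=h$. The set $K=D_{h-1}(S)$ does not depend on $S$ and has bounded size. Also $D_h(S)=D_h(\emptyset)\cup S$.

Values of object variables *fit* $S$ if each variable of level $j$ has its value in $D_j(S)$. Let $\mathrm{ext}^S_N(E,\mathbf v)$ be the set of tuples $\mathbf x$ that have a witness $\mathbf w$ in $N$ such that $\mathbf x$ and $\mathbf w$ fit $S$. This is a subset of $\mathrm{ext}_N(E,\mathbf v)$, and it grows with $S$.

*Claim 1.*

- (a) If a fixed upper bound $\mathit{count}\{E\}\le n$ does not hold in $M$ for values $\mathbf v$ that fit $S$, then $|\mathrm{ext}^S_{M^t}(E,\mathbf v)|>n$.
- (b) If $E$ belongs to a numeric atom and $\mathbf v$ is a tuple over $K$, then $\mathrm{ext}^S_N(E,\mathbf v)=\mathrm{ext}_N(E,\mathbf v)\cap D_h(S)$.
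- (c) If $E$ belongs to an opaque atom, $\mathbf v$ is a tuple over $K$, and $\mathrm{ext}_M(E,\mathbf v)=\mathrm{ext}_{M^t}(E,\mathbf v)$, then $\mathrm{ext}^S_M(E,\mathbf v)=\mathrm{ext}^S_{M^t}(E,\mathbf v)$.

*Proof.* Part (a) is trivial for $n<0$. Otherwise the tuples chosen in (W1) fit $S$, by (L4a).

For (b) and (c), suppose first that the projected variables have higher levels than the counted ones. Let $j$ be the maximum of $h-1$ and the levels of the counted variables. If $\mathbf x\in\mathrm{ext}_N(E,\mathbf v)$ fits $S$, then $\mathbf v$ and $\mathbf x$ are tuples over $D_j(S)$. The witness chosen in (W2) is therefore over $D_{j+1}(S)$ and fits $S$. So $\mathrm{ext}^S_N(E,\mathbf v)$ consists of the members of $\mathrm{ext}_N(E,\mathbf v)$ that fit $S$. This proves (b), and (c) in this case.

In the remaining case of (c), take $\mathbf x\in\mathrm{ext}^S_{M^t}(E,\mathbf v)$ with a fitting witness $\mathbf w$. The atoms of $E$ not preceded by *not* contain no projected variables. They hold in $M$, because $\mathbf x\in\mathrm{ext}_M(E,\mathbf v)$. The other members of $E$ have the same truth values in $M$ and $M^t$. Hence $\mathbf w$ is a witness in $M$ as well. $\square$

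#### A.2.2 Counters and sources

A *counter* is a triple $e=(E,\mathbf v,N)$, where $E$ is the element of a numeric or opaque atom of the program and $\mathbf v$ is a tuple over $K$. The number of counters is bounded. We write $\mathrm{ext}(e)$ and $\mathrm{ext}^S(e)$ for the corresponding sets. A counter is *finite* if $\mathrm{ext}(e)$ is finite, and *numeric* if $E$ belongs to a numeric atom.

We introduce integer *unknowns*, each with an *old value*:

- $z_e$ for every finite counter $e$, with old value $|\mathrm{ext}(e)|$;
- $z_Y$ for every numeric variable $Y$ of $R_0$ that is not a result variable and is mapped by $\theta_0$ to a numeral, with old value $\theta_0(Y)$.

The *numeric unknowns* are the $z_Y$ and the $z_e$ with $e$ numeric.

*Sources* are expressions for the values that will be stored in value positions. The *numeric sources* are

- the precomputed terms of the program and the non-numerals in $C_0$;
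- the numeric unknowns;
- the results of substituting numeric unknowns for the variables of linear terms of the program.

The *opaque sources* are

- the precomputed terms of the program;
- the unknowns $z_e$;
- the results of substituting unknowns $z_e$ for the variables of polynomials of the program;
- the opaque variables $Y$ of $R_0$ that are not result variables.

The old value of a source of the last kind is $\theta_0(Y)$. The old values of the other sources are found by evaluation. The number of sources is bounded.

Fix a finite set $S_0$ that contains, for every finite counter $e$, the components of all members of $\mathrm{ext}(e)$ and of a witness for each. Its size need not be bounded. The local variables involved have levels at least $h$, so that

$$\mathrm{ext}^S(e)=\mathrm{ext}(e)\quad\text{if $e$ is finite and } S_0\subseteq D_h(S). \tag{5}$$

#### A.2.3 The infinite counters

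For every infinite counter, choose an infinite sequence of distinct members of its extension, each with a witness. Let $\mathbf a_i$ be the concatenation of the $i$-th members and their witnesses over all infinite counters. The length of $\mathbf a_i$ is bounded, and it is zero if all counters are finite.

Let $d=c^{\ell+1}$, where $c\ge1$ bounds the arities of the chosen functions, and take $d$ *index variables*. We define *patterns over* $S$ by imitating the definition of the hulls with formal expressions:

- the patterns of stage $-1$ are the members of $C_0$;
- stage $j$ adds all formal applications of chosen functions to patterns of stage $j-1$;
- stage $h$ also adds the members of $S$ and the expressions "component $r$ of $\mathbf a_\xi$," where $\xi$ is an index variable.

A pattern has at most $d$ leaves. It denotes a precomputed term once natural numbers are substituted for the index variables.

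Consider all statements of the forms

$$\rho=\rho',\qquad \rho<\rho',\qquad \rho\text{ is a numeral},\qquad A\in H,\qquad A\in T. \tag{6}$$

Here $\rho$ and $\rho'$ are patterns over $S_0$. The atom $A$ has a predicate of the program, patterns over $S_0$ in its object positions, and old values of sources in its value positions. Each occurrence of a pattern has its own copy of the index variables.

There are finitely many such statements. Let $q\geq1$ bound the number of index variables in one of them. Color each increasing $q$-tuple of natural numbers by the truth values of all statements under all ways of substituting its entries for index variables. By Ramsey's theorem, there is an infinite homogeneous set. We pass to the corresponding subsequence of $(\mathbf a_i)$ and renumber it. Now *the truth value of each statement (6) depends only on the relative order of the indices*, since any tuple of indices can be padded with larger ones.

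Let $I$ be the set of all components of the remaining tuples $\mathbf a_i$. Then

$$\mathrm{ext}^{S\cup I}(e)\text{ is infinite for every infinite counter $e$ and every } S. \tag{7}$$

Moreover, $D_j(S\cup I)$ is the set of values of the patterns over $S$ of stage $j$. In particular, each of its members belongs to $D_j(S'\cup I)$ for some $S'\subseteq S$ with $|S'|\le d$.

*Claim 2.* There is a bounded $\alpha$ such that, for every $S\subseteq S_0$,

$$|D_\ell(S\cup I)\cap S_0|\le\alpha\,(|S|+1)^d.$$

*Proof.* Members of $S_0$ are themselves patterns over $S_0$. So if a pattern takes a value $u\in S_0$ at one tuple of indices, it takes that value at all tuples with the same relative order. Each pattern therefore takes at most $d^d$ values in $S_0$. The number of patterns over $S$ is at most a bounded multiple of $(|S|+1)^d$. $\square$

#### A.2.4 Preserving linear tests

A *test* is a comparison in which each side is a numeric source, or is obtained from a linear term of the program by substituting numeric sources for its variables. If a test contains a non-numeral then its truth value does not depend on the unknowns, because the numerals are contiguous. Every other test is definable in Presburger arithmetic.

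Let $S_1=S_0\setminus D_h(I)$. Partition $S_1$ into *classes*, one for each set $P$ of finite numeric counters. The class of $P$ consists of the terms $u$ such that $P$ is the set of finite numeric counters whose extensions contain $u$. By Claim 1(b), for every $S\subseteq S_1$ and every finite numeric counter $e$,

$$|\mathrm{ext}^{S\cup I}(e)|=|\mathrm{ext}^{I}(e)|+|S\cap\mathrm{ext}(e)|. \tag{8}$$

The first summand is at most $\alpha$, by Claim 2.

Consider vectors of nonnegative integers with one coordinate for each class and two for each unknown $z_Y$. Such a vector gives values to the numeric unknowns:

- $z_e$ is $|\mathrm{ext}^I(e)|$ plus the sum of the coordinates of the classes $P$ with $e\in P$;
- $z_Y$ is the difference of its two coordinates.

Take a vector $\mathbf y^*$ that lists the sizes of the classes and gives each $z_Y$ its old value. By (5) and (8), it gives all numeric unknowns their old values.

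Let $Z$ be the set of vectors under which every test has the same truth value as under $\mathbf y^*$. It is defined by a Presburger formula of bounded length. By the theorem of Ginsburg and Spanier (1966), such a set is a finite union of sets of the form $\mathbf u+\mathbb N\mathbf p_1+\dots+\mathbb N\mathbf p_r$, with nonnegative vectors that can be computed from the formula. Up to renaming variables, there are finitely many formulas of a given length. So the sums of the coordinates of all these vectors are at most some bounded $\beta$.

Since $\mathbf y^*\in Z$, we can write

$$\mathbf y^*=\mathbf y_0+\mathbf y_1+\dots+\mathbf y_m,$$

where each summand has coordinate sum at most $\beta$, and

$$\mathbf y_U=\mathbf y_0+\sum_{i\in U}\mathbf y_i\ \in Z\qquad\text{for every }U\subseteq\{1,\dots,m\}.$$

The number $m$ need not be bounded. Partition $S_1$ into possibly empty *blocks* $B_0,\dots,B_m$, so that $B_i$ has as many members of each class as $\mathbf y_i$ specifies. Then $|B_i|\le\beta$. Let $S_U=B_0\cup\bigcup_{i\in U}B_i$.

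Each $U$ now gives values to all unknowns. The value of $z_e$ is $|\mathrm{ext}^{S_U\cup I}(e)|$, and the value of $z_Y$ is given by $\mathbf y_U$. By (8), on numeric unknowns these values agree with those given by $\mathbf y_U$. Hence *every $U$ preserves the truth values of all tests*. By (5), the full set $\{1,\dots,m\}$ gives all unknowns their old values.

#### A.2.5 Keeping opaque values apart

Consider the opaque sources of the first three kinds whose old values are numerals. Let $f(U)$ be the product of the differences $\sigma-\sigma'$ over all pairs of these sources with different old values, evaluated under $U$. This is a polynomial of bounded degree $\delta$ in the unknowns $z_e$, and $f(\{1,\dots,m\})\ne0$. Fix an inclusion-minimal $U$ with $f(U)\neq0$.

*Claim 3.* The size of $U$ is bounded.

*Proof.* Let $n=|U|$, and let $s$ bound the number of local variables in an element. For $U'\subseteq U$, the value of $z_e$ under $U'$ is

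$$\sum_{\mathbf x\in\mathrm{ext}(e)}\varphi_{e,\mathbf x}(U'),$$

where $\varphi_{e,\mathbf x}(U')$ is 1 if $\mathbf x\in\mathrm{ext}^{S_{U'}\cup I}(e)$ and 0 otherwise.

The function $\varphi_{e,\mathbf x}$ is monotone. If it equals 1 on $U'$, then each of the at most $s$ components of $\mathbf x$ and its witness needs at most $d$ members of $S_{U'}$ in order to fit. So $\varphi_{e,\mathbf x}$ has width at most $sd$.

This function vanishes on all subsets of $U$ unless $\mathbf x$ is a tuple over $D_\ell(S_U\cup I)\cap S_0$. By Claim 2, that set has at most $\alpha(\beta(n+1)+1)^d$ members. So the total number of nonvanishing functions is at most $g(n)$, for a polynomial $g$ computable from the program.

After expansion, $f$ is a constant plus a linear combination of at most $(g(n)+1)^\delta$ functions of width at most $k=\max(1,\delta sd)$. By Lemma 1,

$$2^{n/k}\le(g(n)+1)^\delta+1.$$

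This inequality bounds $n$. $\square$

The values that $U$ gives to unknowns and sources are their *new values*. For an opaque source $Y$ of the last kind, the new value is a symbolic constant reserved for $Y$ and not occurring in the program. By Claims 2 and 3, the size of $S_U$ is bounded, and so are the absolute values of all new values that are numerals.

Two sources of the same type with equal new values have equal old values. For numeric sources, this is because their equality is a test. For opaque sources whose new values are numerals, it follows from $f(U)\neq0$. Two opaque sources with the same non-numeral as new value are identical. So for each of the two types there is a function $\pi$ that maps the new value of every source to its old value. For the opaque type it need not be injective.

#### A.2.6 The new interpretation

From now on, $S$ stands for $S_U\cup I$. An atom with a predicate of the program is *admissible* if

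- its arguments in positions of level $j$ belong to $D_j(S)$, and
- its arguments in value positions are new values of sources of the appropriate types.

For an admissible atom $A$, let $\pi A$ be the result of applying $\pi$ in its value positions. An atom is *peripheral* if its predicate is an output predicate and one of its object arguments is outside $K$.

Let $H'$ consist of all peripheral atoms and of all admissible atoms $A$ with $\pi A\in H$. Define $T'$ from $T$ in the same way, and let $M'=\langle H',T'\rangle$. We write $N'$ for $M'$ when $N$ is $M$, and for $M'^{\,t}$ when $N$ is $M^t$.

If values $\mathbf v$ of the global variables of an element $E$ fit $S$, then

$$\mathrm{ext}_{N'}(E,\mathbf v)=\mathrm{ext}^S_N(E,\mathbf v). \tag{9}$$

Indeed, $E$ contains neither output predicates nor value positions. By (L3), values of local variables that make its conjunction hold in $N'$ fit $S$. For fitting values, all atoms of $E$ are admissible by (L1), and $\pi$ does not change them.

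*Claim 4.* Let $R$ be a rule of the program. Give its global object variables values that fit $S$, so that the global variables of the elements of its numeric and opaque atoms have values in $K$. Attach to each value variable a source of the same type. Assume that each result variable $Y$ gets an unknown $z_e$, where $e=(E,\mathbf v,M^t)$ corresponds to an assignment $\mathit{count}\{E\}=Y$. Extend the object values to substitutions $\theta$ and $\theta'$ by the old and the new values of these sources, respectively.

Then each literal, comparison and numeric aggregate atom in the body of $R\theta$ holds in $N$ iff its counterpart in $R\theta'$ holds in $N'$. The same is true of the head, unless its atom is peripheral.

*Proof.* By (L1), replacing variables by their sources turns each argument in a value position into a source of the type of that position. So each atom of $R\theta'$ outside aggregate elements is admissible, and $\pi$ maps it to the corresponding atom of $R\theta$. This proves the claim for literals and for the head.

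Comparisons of objects do not change, and the other comparisons become tests.

By (9), a numeric aggregate atom refers to $\mathrm{ext}(e)$ in $N$ and to $\mathrm{ext}^S(e)$ in $N'$, for the same counter $e$. If $e$ is finite then the atom becomes a test with $z_e$ on one side. If $e$ is infinite then both sets are infinite, by (7). In that case the two bounds are both numerals, or are the same non-numeral, or both lack a value, so the truth values agree. $\square$

*Claim 5.* $M'$ satisfies $\Pi$.

*Proof.* Suppose that the body of an instance $R\theta'$ of a rule of $\Pi$ holds in $N'$. Result variables then have numerals as values, so that every argument of the head has a value. If the atom in the head is peripheral, then the head holds. Assume that it is not.

By (L3), the values of the global object variables fit $S$, and the value variables other than result variables take new values of sources. By (L5), the global variables of the elements of numeric and opaque atoms take values in $K$. For keys, this is because the head is not peripheral. By (7) and (9), the counters of the assignments in $R\theta'$ are finite, and each result variable takes the new value of the corresponding unknown. So Claim 4 applies and gives a substitution $\theta$.

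We check the remaining aggregate atoms of $R\theta$.

- A fixed lower bound holds in $N$ by (9), since $\mathrm{ext}^S_N\subseteq\mathrm{ext}_N$.
- A fixed upper bound holds in $N$ by (9) and Claim 1(a).
- For an opaque assignment, the unknowns of the counters $(E,\mathbf v,N)$ and $(E,\mathbf v,M^t)$ have equal new values. They are opaque sources, so their old values are equal too, and the assignment holds in $N$.

Thus the body of $R\theta$ holds in $N$. Since $M$ satisfies $\Pi$, its head holds in $N$ as well. By Claim 4, the head of $R\theta'$ holds in $N'$. $\square$

*Claim 6.* $M'$ violates an instance of $R_0$ in which object variables take values in $K$, and the numerals substituted for numeric variables and result variables are bounded in absolute value.

*Proof.* Keep the values that $\theta_0$ gives to object variables. They belong to $C_0$, so the head is not peripheral. Attach sources to result variables as in Claim 4. To any other numeric variable $Y$, attach $z_Y$ or the non-numeral $\theta_0(Y)$. To any other opaque variable, attach that variable itself. Then the substitution $\theta$ of Claim 4 is $\theta_0$.

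By that claim, the head of $R_0\theta'$ does not hold in $M'$, while the literals, comparisons and numeric aggregate atoms of its body do. The other aggregate atoms hold by (9):

- fixed lower bounds, because $C_0$ contains enough members of the extensions with their witnesses;
- fixed upper bounds, because extensions can only shrink;
- opaque assignments, by Claim 1(c).

The values substituted for value variables are new values of sources, so the numerals among them are bounded. $\square$

Theorem 2 follows from Claims 5 and 6.

### A.3 Proof of Theorem 1

It is sufficient to decide whether $\Pi$ entails $R_0$ when $\Pi\cup\{R_0\}$ is layered.

We use the following fact (Blumensath and Grädel 2004). A structure given by a first-order interpretation in $(\mathbb N,<)$ is effectively automatic. Hence its first-order theory with the quantifier "there exist infinitely many" is decidable, uniformly in the interpretation. In particular, we can decide whether a definable relation is infinite, and compute its size if it is finite.

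**Candidates.** Suppose that $\Pi$ does not entail $R_0$, and let $M'$ be as in Appendix A.2. It is determined by the two sets of new values and by the structure with universe $D_\ell(S)$ that has

- the order, the set *Num* of its numerals, and the sets $D_j(S)$;
- a constant for each member of $K$;
- for each predicate $p$ and each tuple $\mathbf u$ of new values for its value positions, two relations, listing the object arguments of the non-peripheral atoms with $p$ and $\mathbf u$ in $H'$ and in $T'$.

The universe consists of the values of boundedly many patterns, namely those over $S_U$, at $d$-tuples of natural numbers. The set $D_j(S)$ consists of the values of the patterns of stage $j$. By the property of statements (6), equality, order, *Num* and the conditions $\pi A\in H$, $\pi A\in T$ depend only on the patterns, the value arguments and the relative order of the indices.

So this structure has a first-order interpretation in $(\mathbb N,<)$ of bounded length. Each new value is a bounded numeral, a reserved constant, or a non-numeral named by a constant of the structure.

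We can therefore compute a finite list of *candidates* that includes this one. A candidate is an interpreted structure with a signature of this kind, together with two value sets. In a candidate, $K$ is the set of elements named by constants. We keep only the candidates with the following decidable properties:

- the order is linear;
- $D_j\subseteq K$ for $j<h$;
- elements used as values are outside *Num*;
- arguments in positions of level $j$ belong to $D_j$;
- each relation for $H'$ is included in the corresponding relation for $T'$.

**First check.** We ask whether the candidate has an order embedding into the precomputed terms that maps exactly *Num* to numerals, and maps the constants for 0 and for the terms of the program to those terms. These terms divide the order into finitely many open intervals. The following conditions are necessary:

1. their constants are ordered correctly and belong to *Num* exactly when the terms are numerals;
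2. *Num* is convex, and there are finitely many elements between any two of its members;
3. in each of the intervals, the candidate has no more elements in *Num* than there are numerals, and no more elements outside *Num* than there are non-numerals.

They are also sufficient. They allow us to embed *Num* into the integers, respecting the constants. By (O), the non-numerals of an interval, if there are infinitely many, contain a copy of the rationals and hence of every countable order. Convexity places the remaining elements on the correct side of the numerals. All three conditions are decidable, by (O) and the fact quoted above.

**Second check.** Given such an embedding, form an HT-interpretation from the images of the listed atoms and all peripheral atoms. We ask whether it satisfies $\Pi$ and violates an instance of $R_0$ whose object variables take values in $K$.

Instances with peripheral heads are satisfied. In any other instance whose body holds, the global variables of the elements of numeric and opaque atoms take values in $K$, by (L3) and (L5). So only finitely many extensions of these elements matter. They are definable, and we compute their sizes. This leaves finitely many possible values for result variables. By (L3), the other value variables range over the value sets.

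For each choice of all these values, we can evaluate the terms, the comparisons of values, and the numeric and opaque aggregate atoms. To compare a non-numeral with a numeral, we compare it with 0. A non-peripheral atom with a value argument outside the value sets is false. What remains of each rule, including its fixed aggregate atoms, is a first-order sentence about the candidate. So the second check is effective, and its result does not depend on the embedding.

**Correctness.** If $\Pi$ does not entail $R_0$, then the candidate describing $M'$ passes both checks. Conversely, a candidate that passes both checks gives an HT-interpretation that satisfies $\Pi$ but not $R_0$.

For finite strong equivalence, use only candidates with finite universes. If $T$ is finite then all counters are finite by (L3), so that $I$ is empty and $D_\ell(S)$ is finite. Conversely, suppose that a finite candidate passes both checks. Keep only those peripheral atoms that occur in heads of instances of $\Pi$ whose bodies hold in the total interpretation. By (L3), there are finitely many. Dropping the others affects no body, so the result is a finite HT-interpretation that satisfies $\Pi$ but not $R_0$. $\square$

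### A.4 Proof of Theorem 3

*If.* By soundness, $\Pi$ entails the rules $R^{\mathbf Y}_{\mathbf n}$. An instance of $R$ that gives a non-numeral to a member of $\mathbf Y$ has a body that never holds, by the assumption about the variables of $R$. So $\Pi$ entails $R$ by Theorem 2.

*Only if.* Let $R'=R^{\mathbf Y}_{\mathbf n}$, and suppose that $\tau^*\Pi\to\tau^*R'$ is not provable. Take a countable first-order HT-interpretation $\mathcal I$ that satisfies *Std*, *Defs* and $\tau^*\Pi$ but not $\tau^*R'$.

Let $G$ consist of all numerals and the precomputed terms of $\Pi\cup\{R\}$. By *Std*, they denote distinct elements. Rename the elements of the domain by distinct precomputed terms, so that each member of $G$ denotes itself. Let $M=\langle H,T\rangle$ consist of the atoms with predicates of the program that are true in the two worlds of $\mathcal I$ and have members of $G$ in all numeric positions.

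Call a substitution *good* if it maps all variables into the domain, and maps numeric variables and result variables into $G$. Under a good substitution, a head or a member of a body holds in $M$ iff its translation is true in the here-world of $\mathcal I$. The same is true for $M^t$ and the there-world. There are three reasons.

- Arithmetic is applied only to members of $G$, so *Std* determines the values of terms and the comparisons between values.
- Equality and inequality of objects are not affected by the renaming.
- By (L3), members of extensions and their witnesses are tuples over the domain. The values of bounds belong to $G$, so *Defs* gives aggregate atoms the meaning described in Section 2.2.

By (L3), every instance of a rule of $\Pi$ whose body holds in $M$ or $M^t$ comes from a good substitution. Hence $M$ satisfies $\Pi$. On the other hand, no member of $\mathbf Y$ occurs in $R'$, so the substitution that falsifies $\tau^*R'$ in $\mathcal I$ is good. Hence $M$ does not satisfy $R'$, and $\Pi$ does not entail $R$. $\square$

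### A.5 Proof of Theorem 4

In all four reductions, $h=0$.

#### A.5.1 Parts (a) and (b)

It is undecidable whether a finite system of equations of the forms $y_i=1$, $y_i+y_j=y_k$ and $y_iy_j=y_k$ has a solution in nonnegative integers (Matiyasevich 1993). Given such a system, let $B$ be the conjunction of the assignments $\mathit{count}\{X:p_i(X)\}=Y_i$ and of the linear equations, written as comparisons.

*(a)* Form a constraint whose body consists of $B$ and, for every equation $y_iy_j=y_k$,

$$\mathit{count}\{X,X':p_i(X)\land p_j(X')\}=Y_k.$$

This constraint is strongly equivalent to the empty program iff the system has no solution.

*(b)* Give the argument of each $p_i$ level 0, and take new predicates $p'_i$ with arguments of level 1. Let $R$ be the constraint whose body consists of $B$ and the assignments $\mathit{count}\{X:p'_i(X)\}=Y_i$. For every equation $y_iy_j=y_k$, take new predicates $f$ and $g$, and include in $\Pi$ the constraints

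$$\begin{array}{l}
\leftarrow p_i(X)\land p_j(X')\land \mathit{count}\{Z:f(X,X',Z)\land p'_k(Z)\}\le0,\\
\leftarrow f(X,X',Z)\land f(V,V',Z)\land X\ne V,\\
\leftarrow f(X,X',Z)\land f(V,V',Z)\land X'\ne V',\\
\leftarrow p_k(Z)\land \mathit{count}\{X,X':g(Z,X,X')\land p'_i(X)\land p'_j(X')\}\le0,\\
\leftarrow g(Z,X,X')\land g(Z',X,X')\land Z\neq Z'.
\end{array}$$

Write $|p|$ for the size of $p$ in $T$. These constraints can be satisfied by a choice of $f$ and $g$ exactly when

$$|p_i|\,|p_j|\le|p'_k|\qquad\text{and}\qquad|p_k|\le|p'_i|\,|p'_j|.$$

The body of $R$ requires $|p_i|=|p'_i|=Y_i$ for all $i$. So $\Pi\cup\{R\}$ is strongly equivalent to $\Pi$ iff the system has no solution.

#### A.5.2 Parts (c) and (d)

Both satisfiability and finite satisfiability are undecidable for sentences

$$F=\forall X\,\exists W\,\forall Z\ G,$$

where $G$ is quantifier-free and contains no equality, constants or function symbols (Börger et al. 1997, Section 3.1).

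Write $\neg G$ in disjunctive normal form. Let $\mathbf L_1,\dots,\mathbf L_n$ be its disjuncts, with negation written as *not* and with *not not* before each positive literal. Using new predicates $d$ and $e$, define the bodies

$$\begin{array}{l}
B_0:\quad e(X,W)\land \mathit{not}\ d(W),\\
B_i:\quad e(X,W)\land \mathit{not}\ \mathit{not}\ d(X)\land \mathit{not}\ \mathit{not}\ d(Z)\land\mathbf L_i\qquad(1\le i\le n).
\end{array}$$

All object positions have level 0.

For $M=\langle H,T\rangle$, let $\Delta=\{x: d(x)\in T\}$. We use the following observation.

> (∗) Suppose that $\Delta$ is nonempty, that no instance of any $B_i$ holds in $M$, and that for every $x\in\Delta$ some atom $e(x,w)$ belongs to $H$. Then the restriction of $T$ to $\Delta$ is a model of $F$.

Indeed, $B_0$ ensures that $w\in\Delta$, and the other bodies ensure that $G$ holds for $x$, $w$ and every member of $\Delta$.

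*(c)* Take the constraints $\leftarrow B_i$ for $0\le i\le n$, and the rules

$$\leftarrow \mathit{not}\ d(a),\qquad q(V,Y)\leftarrow d(V)\land \mathit{count}\{W:e(V,W)\}=Y,\qquad \leftarrow q(V,0).$$

If $M$ satisfies this program then $F$ is satisfiable, by (∗) applied to $M^t$.

Conversely, take a countable model of $F$ whose elements are precomputed terms, including $a$. Let $d$ be its domain, let $e$ be the graph of a Skolem function for $W$, and add $q(x,1)$ for all elements $x$. This gives a total HT-interpretation satisfying the program.

So the program is strongly equivalent to the constraint with the empty body iff $F$ is unsatisfiable.

*(d)* Let $\Pi$ consist of the rules $r\leftarrow B_i$ for $0\le i\le n$, and the constraints

$$\leftarrow \mathit{not}\ r,\qquad \leftarrow \mathit{not}\ d(a),\qquad \leftarrow d(X)\land \mathit{not}\ e(X,X).$$

Consider the rules

$$\begin{array}{ll}
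R: & q(Y)\leftarrow \mathit{count}\{X:e(X,W)\}=Y,\\
R': & q(Y)\leftarrow r\land \mathit{count}\{X:e(X,W)\}=Y.
\end{array}$$

Clearly $R$ entails $R'$. We show that $\Pi\cup\{R'\}$ fails to entail $R$ iff $F$ has a finite model.

Suppose that $M$ satisfies $\Pi\cup\{R'\}$ but not $R$. Since $r\in T$, the interpretation $M^t$ violates no instance of $R$. So $M$ violates one, and $r\notin H$. It follows that no instance of any $B_i$ holds in $M$. The extensions of $X:e(X,W)$ in $M$ and $M^t$ are equal and finite, and by the last constraint they include $\Delta$. By (∗), $F$ has a finite model.

Conversely, take a finite model of $F$ whose domain $\Delta$ consists of precomputed terms and contains $a$. Let $g$ be a Skolem function for $W$. Let $T$ consist of

- the atoms true in the model;
- the atoms $d(x)$ and $e(x,w)$ for all $x,w\in\Delta$;
- the atoms $r$ and $q(|\Delta|)$.

Let $H=\{e(x,g(x)):x\in\Delta\}$. Then $\langle H,T\rangle$ satisfies $\Pi\cup\{R'\}$ and violates the instance of $R$ with $Y=|\Delta|$.

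So $\Pi\cup\{R\}$ is strongly equivalent to $\Pi\cup\{R'\}$ iff $F$ has no finite model. $\square$
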